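# The area under the peaks: a conservation law for multiple descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of kernel ridge regression can peak several times as the sample grows, and anisotropic data are known to lower the peaks. We show that the geometry of the data moves variance between sample sizes without removing it: the area under the variance curve, drawn against $\log n$, is conserved. For a kernel of unit trace with high-dimensional concentrated features, the area for a spectral algorithm with filter $F$ converges to $\int_0^\infty\min(u,1)F(u)^2du$, whatever the kernel and the distribution. For ridge regression it equals $\log(1+1/\lambda)$. This follows from a limit law for Gram matrices integrated over $\log n$. The part of that law above $u=1$ needs no concentration. It holds whenever a test point is nearly orthogonal to the training points, including cases where the usual deterministic equivalents fail. For such data we find the smallest and largest possible ridge areas. We also prove non-asymptotic bounds for every normalized kernel and every distribution: at $\lambda=1$, the area lies between the optimal constants $0.6449\ldots$ and $0.7215\ldots$. Finally, for Gaussian data with power-law exponent $\alpha<1$, each peak has an area independent of $\alpha$. At $\alpha=1$, the same total area spreads into a profile of height $1/\log d$, given by Irwin–Hall densities.

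## 1 Introduction & motivation

A high-dimensional kernel method learns polynomials one degree at a time. Each time a degree is resolved, the predictor becomes sensitive to label noise and its variance peaks. This is *multiple descent* (Liang et al., 2020; Canatar et al., 2021; Misiakiewicz, 2022).

The shape of the curve depends strongly on the data. Rizzi, Wortsman Zurich and Loureiro (2026) computed it for polynomial kernels and Gaussian inputs with covariance eigenvalues proportional to $j^{-\alpha}$. They found that the peaks become lower as $\alpha$ grows and vanish as $\alpha\to1^-$. This suggests that a favourable geometry can remove the variance altogether. Deciding this model by model is difficult, since each model requires information about the kernel eigenfunctions.

In this work we study all sample sizes at once, through the area $\sum_n\mathsf V_n/n$ under the variance curve. The eigenvalues and eigenfunctions drop out of this sum. Our **main contributions** are:

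- **A conservation law.** For concentrated features, the area for any spectral algorithm is an explicit functional of its filter (Theorem 1). The law also holds peak by peak. It extends to the full excess risk relative to the best spectral algorithm, for targets drawn from the kernel's prior (Corollary 2).
- **Universality without concentration.** The contribution of Gram eigenvalues larger than one is the same for all nearly orthogonal data (Theorem 2). We assume no independence of coordinates, hypercontractivity or concentration of quadratic forms.
- **Sharp bounds for arbitrary data.** For ridge regression we bound the area over all normalized kernels and all distributions. Among nearly orthogonal data, the Gaussian value is the minimum (Theorem 3).

Lastly, we return to power-law data. Anisotropy widens each peak by exactly enough to preserve its area, and we determine where that area goes at the critical exponent $\alpha=1$ (Theorem 4).

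### Further related work

**Multiple descent.** The works above describe peaks in specific models, and Chen et al. (2021) construct linear models with prescribed ups and downs as features are added. Wortsman and Loureiro (2025) obtained the kernel spectrum, up to constants, for anisotropic Gaussian data. Our results give a constraint on curves in the sample size that holds across models.

**Deterministic equivalents.** Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) approximate the ridge risk at a given $n$ under concentration assumptions. Velikanov et al. (2024) and Cheng (2026) study general filters, and Yaakoubi et al. (2026) study failures of Gaussian universality. The input-dependent fixed-point equation that we use as a tool goes back to the variational approximation of Malzahn and Opper (2002). Solving such equations with the Earle–Hamilton theorem is an idea of Helton et al. (2007).

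**Other conservation laws.** The law of Simon et al. (2023) sums learnability over targets at a fixed $n$. The identity of Zhdanov and Kalnishkan (2013) sums weighted online prediction errors. Ours sums noise sensitivity over scales of $n$, and is closer in spirit to the sensitivity integral of control theory (Bode, 1945). Following the posterior variance one sample at a time is classical (Sollich and Halees, 2002), and a similar telescoping underlies the pinning lemma (Montanari, 2008).

### Notation

Throughout, $x,x',x_1,x_2,\dots$ are independent inputs. We write $\preceq$ for the order on self-adjoint operators and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the ridge parameter. Limits are taken along a sequence of problems indexed by $d\to\infty$.

## 2 Setting & Background

Let the inputs have law $p_X$ on an arbitrary measurable space. Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into a separable Hilbert space. We normalize the kernel so that $k(x,x)\le1$. The labels are $y_i=f_\star(x_i)+\varepsilon_i$, with independent centered noise of variance $\sigma_\varepsilon^2$.

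Write $K_n=(k(x_i,x_j))_{i,j\le n}$ and $k_n(x)=(k(x,x_i))_{i\le n}$. The *spectral algorithm* with filter $F$ is
$$\hat f(x)=k_n(x)^\top F(K_n)\,y .$$
Kernel ridge regression, which minimizes $\sum_i(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2$, has filter $F_\lambda(u)=1/(u+\lambda)$. Gradient flow on $\frac12\sum_i(y_i-f(x_i))^2$, run from zero for time $t$, has $F(u)=(1-e^{-tu})/u$. As in Rizzi et al. (2026), the filter is held fixed while $n$ varies.

The variance, averaged over the training inputs, is $\sigma_\varepsilon^2\mathsf V_n(F)$, where
$$\mathsf V_n(F)=\mathbb E\|F(K_n)k_n(x)\|^2 .$$
For a set $W$ of sample sizes, the area under this curve on a logarithmic axis is
$$\mathsf A_W(F)=\sum_{n\in W}\frac{\mathsf V_n(F)}n .$$
Our question is:

<p align="center"><i>How much can the kernel and the data distribution change this area?</i></p>

All filters can be treated together. Define positive measures on $[0,\infty)$ by
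$$\int g\,d\Omega_n=\mathbb E\big[k_n(x)^\top g(K_n)k_n(x)\big],\qquad \Omega_W=\sum_{n\in W}\frac{\Omega_n}n ,$$
so that $\mathsf A_W(F)=\int F^2d\Omega_W$. We call $\Omega_W$ the *integrated spectrum*. A function $g$ is *admissible* if it is continuous on $[0,\infty)$ and $(1+u)^2g(u)$ is bounded.

Let $\mu_j$ be the eigenvalues of $T=\mathbb E[\phi(x)\otimes\phi(x)]$, and set
$$M(t)=\sum_j\frac{\mu_j}{1+t\mu_j},\qquad D(t)=-tM'(t)=\sum_j\frac{t\mu_j^2}{(1+t\mu_j)^2}.$$
Thus $M(n)$ is the part of the trace that $n$ samples leave unresolved, and $D(n)$ is the part being resolved at that scale. The following elementary bounds are proved in Appendix A.

**Proposition 1 (A priori bounds).** For every kernel, distribution and $\lambda>0$,
$$\mathsf V_n(F_\lambda)\asymp D(n),\qquad \sum_{n>b}\frac{\mathsf V_n(F_\lambda)}n\lesssim M(b),\qquad \sum_{n\ge1}\frac{\mathsf V_n(F_\lambda)}n\le\frac1\lambda .$$

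**Assumptions.** The kernel, the distribution and the set $W$ may all depend on $d$.

**Assumption 1 (Window).** We have $W=\{a,\dots,b\}$ with $1\le a\le b<\infty$, and
$$D(a)\to0,\qquad D(b)\to0,\qquad M(a)\to\ell_0,\qquad M(b)\to\ell_1 .$$

By Proposition 1, this says that the window starts and ends between peaks. It may contain any number of peaks, and $b$ need not be polynomial in $d$.

The window is *complete* if $a=1$ and $\ell_1=0$. In that case $\operatorname{Tr}T^2\to0$ and $\operatorname{Tr}T\to\ell_0$. The sizes $n>b$ then contribute $o(1)$ to the integral of any admissible function, so sums over $W$ may be replaced by sums over all $n\ge1$.

Each of our two limit theorems uses one of the following conditions.

**Assumption 2 (Concentration).** $\sup_{0\preceq A\preceq I}\operatorname{Var}\langle\phi(x),A\phi(x)\rangle\to0$.

**Assumption 3 (Near orthogonality).** The kernel is a sum of two kernels, $k=k^{\rm low}+k^{\rm high}$, where $k^{\rm low}$ has rank $o(a)$ and
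$$\max_{i\le b}|k^{\rm high}(x,x_i)|\to0\quad\text{in probability.}$$

**Remark 1 (Examples).** Take inputs on the unit sphere of $\mathbb R^d$ and $k=h(\langle x,x'\rangle)$, where $h(t)=\sum_mh_mt^m$ is fixed, $h_m\ge0$ and $h(1)=1$. This covers the Gaussian, Laplace and normalized ReLU tangent kernels.

- Assumption 2 is a condition of the type introduced by Bai and Zhou (2008). It holds if the variances of $1$-Lipschitz functions of $x$ tend to zero uniformly. Indeed, the functions $\langle\phi,A\phi\rangle$ are bounded and share a modulus of continuity independent of $A$ and $d$.
- Suppose only that $h(0)=0$ and that $\mathbb P(|\langle x,x'\rangle|>\epsilon)$ decays faster than any power of $d$, for every $\epsilon>0$. Then Assumption 3 holds for $b=d^{p}$, with $p\to\infty$ slowly enough. The window $\{1,\dots,b\}$ is complete, because $D(1)\le\mathbb Ek(x,x')^2$ and $D(b)\le M(b)\le(d+1)^m/b+\sum_{i>m}h_i$ for every $m$.

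## 3 High-dimensional limit of the integrated spectrum

At a single sample size, $\Omega_n$ depends on the whole spectrum of $T$. After summing over $n$, only two numbers remain.

**Theorem 1 (Conservation law).** Under Assumptions 1 and 2, for every admissible $g$,
$$\int g\,d\Omega_W\longrightarrow\int_0^\infty\big[\min(u,\ell_0)-\min(u,\ell_1)\big]\,g(u)\,du. \tag{3.1}$$

The proof is in Appendix C. Formula (3.1) is unchanged by rescaling the kernel, so any fixed bound on $k(x,x)$ suffices.

**Remark 2.** For ridge regression, the answer can be guessed from the usual deterministic equivalent. It predicts $\mathsf V_n=\tau/(1-\tau)$, where $s=\lambda+M(n/s)$ and $\tau=D(n/s)/s$. Differentiating the equation for $s$ gives $\mathsf V_n=-d\log s/d\log n$. The predicted variance is therefore a total derivative. The proof has to control the approximation error after summation over an unbounded number of scales.

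Without Assumption 2, that deterministic equivalent can be wrong at leading order, and (3.1) can fail (see Theorem 3). The failure is confined to the interval $[0,1]$.

**Theorem 2 (Conservation without concentration).** Under Assumptions 1 and 3, for every admissible $g$ that vanishes on $[0,1]$,
$$\int g\,d\Omega_W\longrightarrow(\ell_0-\ell_1)\int_1^\infty g(u)\,du .$$
If $k(x,x)=1$ and the window is complete, every vague limit point of $\Omega_W$ is the sum of Lebesgue measure on $(1,\infty)$ and a measure of mass $1/2$ on $[0,1]$.

The proof, given in Appendix D, has three steps.

- **No sample dominates.** Near orthogonality makes the influence of each individual training point negligible.
- **An input-dependent equation.** The Stieltjes transform of $\Omega_W$ at $z$ is then given by a fixed-point equation for a function of $x$. This equation has no closed-form solution.
- **Analytic continuation.** In the variables $1/z$ and $n/z$, the solution is holomorphic for $|z|>1$. Replacing $n$ by $n/z$ shifts the $\log n$ axis, which contributes exactly $(\ell_0-\ell_1)\log z$. This logarithm is the only singularity outside the unit disc, and its jump is Lebesgue measure.

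## 4 Generalization properties

### 4.1 Variance of spectral algorithms

**Corollary 1.** Let $F^2$ be admissible. If Assumption 2 holds, $\operatorname{Tr}T\to1$ and $\operatorname{Tr}T^2\to0$, then
$$\boxed{\ \sum_{n\ge1}\frac{\mathsf V_n(F)}n\longrightarrow\int_0^\infty\min(u,1)\,F(u)^2\,du.\ } \tag{4.1}$$
Suppose instead that $k(x,x)=1$ and Assumptions 1 and 3 hold with a complete window. Then the two sides of (4.1) differ by at most $\frac12\big(\max_{[0,1]}F^2-\min_{[0,1]}F^2\big)+o(1)$.

*Proof.* For the first claim, choose $b$ with $M(b)\to0$ and apply Theorem 1. The second follows from Theorem 2 and $\int_0^1u\,du=1/2$. ∎

Three cases are worth recording.

- **Ridge regression.** The total area is $\log(1+1/\lambda)$. For a general window, Theorem 1 gives
$$\mathsf A_W(F_\lambda)\longrightarrow\log\frac{\lambda+\ell_0}{\lambda+\ell_1}. \tag{4.2}$$
If $\ell_1>0$, this tends to $\log(\ell_0/\ell_1)$ as $\lambda\to0^+$.
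- **Gradient flow.** The right side of (4.1) is $\log(t/2)+1+\gamma_{\rm E}+o(1)$ as $t\to\infty$, where $\gamma_{\rm E}$ is Euler's constant. For large $t$, multiplying the training time by $e$ adds one unit of area.
- **Principal component regression.** For $F(u)=\mathbf 1\{u>\theta\}/u$ with $\theta>1$, the area tends to $(\ell_0-\ell_1)/\theta$ for all nearly orthogonal data. The jump of $F$ is harmless, since the limit in Theorem 2 has no atom at $\theta$.

### 4.2 Ridge regression on arbitrary data

For ridge regression we can say how far the area can move when the assumptions are removed.

**Theorem 3 (Extremal areas).** Let $k(x,x)=1$ and $\lambda>0$. Put $L=\log(1+1/\lambda)$ and $\mathsf A=\sum_{n\ge1}\mathsf V_n(F_\lambda)/n$.

**a)** For every kernel and every distribution,
$$\sum_{j\ge1}\frac1{(j+\lambda)^2}\le\mathsf A\le\frac1\lambda .$$
If $\lambda\ge1/2$, then also $\mathsf A\le(L+\sinh L)/2$.

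**b)** Under Assumptions 1 and 3 with a complete window, for every $\lambda>0$,
$$L-o(1)\le\mathsf A\le\frac{L+\sinh L}2+o(1).$$

**c)** Both lower bounds are attained, and $(L+\sinh L)/2$ cannot be decreased in either statement.

The proof is in Appendix E. At $\lambda=1$, the results read as follows.

| Data | Smallest area | Largest area |
|---|---|---|
| arbitrary | $\pi^2/6-1\approx0.645$ | $\frac12\log2+\frac38\approx0.722$ |
| nearly orthogonal | $\log2\approx0.693$ | $\frac12\log2+\frac38\approx0.722$ |
| high-dimensional and concentrated | $\log2$ | $\log2$ |

**Remark 3 (Lower peaks are wider).** In the setting of part b),
$$\max_{n\le b}\mathsf V_n(F_\lambda)\ge\frac{L-o(1)}{1+\log b}.$$
A change of kernel, architecture or input distribution within this class can make the variance uniformly small only by spreading it over many decades of sample size. In the other direction, part a) shows that for any data the sizes with $\mathsf V_n(F_\lambda)>\epsilon$ satisfy $\sum1/n\le1/(\lambda\epsilon)$.

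### 4.3 Excess risk

Let $f_\star$ be a centered random function with covariance $k$, independent of the inputs and the noise, and let $\sigma_\varepsilon>0$. Expanding the square in the excess risk $\mathsf R_n(F)=\mathbb E(\hat f(x)-f_\star(x))^2$ gives
$$\mathsf R_n(F)=\operatorname{Tr}T+\int\big[(u+\sigma_\varepsilon^2)F(u)^2-2F(u)\big]\,\Omega_n(du).$$
The minimum $\mathsf R_n^\star$ is attained by ridge regression with $\lambda=\sigma_\varepsilon^2$. Completing the square and applying Theorem 1 gives a law that includes the bias.

**Corollary 2 (The cost of a mistuned algorithm).** Let $F$ be continuous, with $F(u)=1/u+O(u^{-2})$ at infinity. Under Assumptions 1 and 2,
$$\sum_{n\in W}\frac{\mathsf R_n(F)-\mathsf R^\star_n}n\longrightarrow\int_{\ell_1}^{\ell_0}\!\int_c^\infty(u+\sigma_\varepsilon^2)\Big(F(u)-\frac1{u+\sigma_\varepsilon^2}\Big)^2du\,dc .$$

By (A.5) below, $\mathsf R_n^\star=M(n)+O(D(n))$. So $\ell_0$ and $\ell_1$ are the heights of the optimal learning curve at the two ends of the window. The accumulated cost of overfitting or of stopping early depends on the data only through these two heights.

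## 5 Case study: power-law anisotropy

We now take the model of Rizzi et al. (2026). The inputs are $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ has eigenvalues $\sigma_j=j^{-\alpha}/\sum_{i\le d}i^{-\alpha}$. The kernel is $h(\langle x,x'\rangle)$, for a fixed polynomial $h(t)=\sum_mh_mt^m$ with $h_m\ge0$. This kernel is unbounded, which we handle by truncation.

Let $\xi_1,\xi_2,\dots$ equal $1$ if $\alpha<1$, and be independent and uniform on $[0,1]$ if $\alpha=1$. Define
$$\ell(\kappa)=\sum_{m\ge1}h_m\,\mathbb P(\xi_1+\dots+\xi_m>\kappa).$$

**Theorem 4 (Power-law data).** Let $\alpha\in[0,1]$ and $0<\kappa_0<\kappa_1$, with $\kappa_0,\kappa_1\notin\mathbb N$ if $\alpha<1$. For $W=\{\lceil d^{\kappa_0}\rceil,\dots,\lceil d^{\kappa_1}\rceil\}$, the limit (3.1) holds with $\ell_0=\ell(\kappa_0)$ and $\ell_1=\ell(\kappa_1)$.

The proof is in Appendix F. For ridge regression, (4.2) gives two regimes.

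**a) Weak anisotropy ($0\le\alpha<1$).** The peak at $n\asymp d^m$ has limiting area
$$\log\Big(1+\frac{h_m}{\lambda+\sum_{i>m}h_i}\Big),$$
which does not depend on $\alpha$. The loss of height found by Rizzi et al. is exactly offset by a gain in width.

**b) The critical spectrum ($\alpha=1$).** This case lies between the two regimes for which they compute the risk. Here $\ell$ is continuous, so no single exponent $\kappa$ carries any area. In the sense of integrals over $\kappa$,
$$(\log d)\,\mathsf V_{\lceil d^\kappa\rceil}(F_\lambda)\longrightarrow\frac{\sum_{m\ge1}h_mf_m(\kappa)}{\lambda+\ell(\kappa)},$$
where $f_m$ is the Irwin–Hall density of $\xi_1+\dots+\xi_m$. The peaks have merged into a profile of height $1/\log d$, with the same total area as for isotropic data.

## 6 Conclusion

We have shown that the variance of kernel regression obeys a conservation law across sample sizes. For concentrated features, the geometry of the data decides where the variance occurs, while its total is fixed by the algorithm and the trace of the kernel. Near orthogonality alone preserves the part of the law above the unit threshold. For ridge regression, even arbitrary data can move the total only within explicit bounds.

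The results concern fixed filters and risks averaged over the training inputs. Interpolation is covered in the order of limits $d\to\infty$, then $\lambda\to0^+$. Strongly anisotropic data ($\alpha>1$) are not nearly orthogonal, and only the non-asymptotic bounds apply to them, after normalizing the kernel. We do not know whether the lower bound in Theorem 3b) extends from ridge regression to all decreasing filters.

## References

- Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.
- H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Canatar, B. Bordelon and C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Communications*, 2021.
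- L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021.
- C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.
- C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.
- C. J. Earle and R. S. Hamilton. A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* 16, 1970.
- J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.
- T. Liang, A. Rakhlin and X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*, 2020.
- D. Malzahn and M. Opper. A variational approach to learning curves. *NIPS 14*, 2002.
- T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.
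- T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NIPS 11*, 1999.
- L. Rizzi, A. Wortsman Zurich and B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.
- J. B. Simon, M. Dickens, D. Karkada and M. R. DeWeese. The eigenlearning framework: a conservation law perspective on kernel regression and wide neural networks. *TMLR*, 2023.
- P. Sollich and A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 2002.
- M. Velikanov, M. Panov and D. Yarotsky. Generalization error of spectral algorithms. arXiv:2403.11696, 2024.
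- A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.
- C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.

## Appendix A. Adding one sample

Fix a ridge $z>0$. Write $\phi_i=\phi(x_i)$, $S_n=\sum_{i\le n}\phi_i\otimes\phi_i$ and $R_n=(I+S_n/z)^{-1}$. Define
$$C_n(x,x')=\langle\phi(x),R_n\phi(x')\rangle,\qquad c_n(x)=C_n(x,x),\qquad s_n=z+c_n,\qquad\bar c_n=\mathbb Ec_n(x).$$
Then $|C_n|\le1$ and $z\le s_n\le z+1$. When its arguments are omitted, $C_n$ is evaluated at $(x,x')$.

The weight vector $w(x)=(K_n+z)^{-1}k_n(x)$ has entries $w_i(x)=\langle\phi_i,R_n\phi(x)\rangle/z$. The Sherman–Morrison formula gives
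$$C_n(x,x')=C_{n-1}(x,x')-\frac{C_{n-1}(x,x_n)C_{n-1}(x_n,x')}{s_{n-1}(x_n)},\qquad w_n(x)=\frac{C_{n-1}(x,x_n)}{s_{n-1}(x_n)}. \tag{A.1}$$
By exchangeability and by telescoping, respectively,
$$\frac{\mathsf V_n(F_z)}n=\mathbb E\frac{C_{n-1}(x,x')^2}{s_{n-1}(x')^2}, \tag{A.2}$$
$$\sum_{i=p+1}^nC_{i-1}(x,x_i)^2\le(z+1)\big(c_p(x)-c_n(x)\big)\le z+1. \tag{A.3}$$

From the definition, $D\le\min(M,1/4)$, the function $D(t)/t$ is non-increasing, and $tD(t)$ is non-decreasing. Hence, for $s>0$ and integers $b\ge0$,
$$D(st)\le\max(s,1/s)\,D(t),\qquad\sum_{n>b}\frac{D(n)}n\le M(b)\le1. \tag{A.4}$$
In particular, $M$ changes by $O(D(t))$ when $t$ is multiplied by a fixed constant.

**Proof of Proposition 1.** Let $e_j$ be orthonormal eigenvectors of $T$. Fix $j$ and put $\rho_n=\mathbb E\langle e_j,R_ne_j\rangle$.

The inequality $\langle e_j,R_ne_j\rangle\ge\langle e_j,R_n^{-1}e_j\rangle^{-1}$ and Jensen's inequality give $\rho_n\ge(1+n\mu_j/z)^{-1}$. In the other direction, Sherman–Morrison gives
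$$\rho_{n+1}\le\rho_n-\frac{\mathbb E\langle R_ne_j,TR_ne_j\rangle}{z+1}\le\rho_n-\frac{\mu_j\rho_n^2}{z+1},$$
so $1/\rho_{n+1}\ge1/\rho_n+\mu_j/(z+1)$. Summing over $j$ with weights $\mu_j$ yields
$$M(n/z)\le\bar c_n\le M(n/(z+1)). \tag{A.5}$$
The lower bound is that of Opper and Vivarelli (1999).

Next, $\mathbb EC_n^2=\mathbb E\|T^{1/2}R_nT^{1/2}\|_{\rm HS}^2$ is non-increasing in $n$. Keeping only the diagonal entries gives $n\mathbb EC_{n-1}^2\ge zD(n/z)$. For $n\ge2$ and $p=\lfloor n/2\rfloor$, (A.3)–(A.5) give
$$(n-p)\,\mathbb EC_{n-1}^2\le(z+1)(\bar c_p-\bar c_n)\lesssim D(n).$$
For $n=1$ we have $\mathbb EC_0^2=\operatorname{Tr}T^2\le4D(1)$. Therefore
$$n\,\mathbb EC_{n-1}^2\asymp D(n). \tag{A.6}$$
With (A.2) and (A.4), this proves the first two claims. Finally, (A.1) and (A.2) give $\mathsf V_n(F_z)/n\le(\bar c_{n-1}-\bar c_n)/z$, and summing proves the third. ∎

## Appendix B. Reduction to a fixed-point equation

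### B.1 Identifying limits

The last bound of Proposition 1, with $\lambda=t$, implies $\Omega_W([0,t])\le4t$ for all $t>0$. So every subsequence has a further subsequence along which $\Omega_W$ converges vaguely to a measure $\Omega$. By the same bound, the convergence holds against all admissible functions. It suffices to identify these limit points.

The transform
$$\mathcal S_\Omega(z)=\int\Big(\frac1{u+2}-\frac1{u+z}\Big)\Omega(du)$$
is holomorphic off $(-\infty,0]$ and determines $\Omega$ by Stieltjes inversion. Define
$$\Lambda_d(z)=\sum_{n\in W}\frac{\bar c_n-M(n)}n ,$$
where $\bar c_n$ is computed at ridge $z$. Since $\bar c_n=\operatorname{Tr}T-\int(u+z)^{-1}\Omega_n(du)$, along the subsequence
$$\Lambda_d(z)-\Lambda_d(2)\to\mathcal S_\Omega(z),\qquad z>0. \tag{B.1}$$

**Lemma B.1.** Suppose Assumption 1 holds, and fix $z\ge1$. Let $m$ be non-increasing, with $M(t/z)\le m(t)\le M(t/(z+1))$. If $\sum_{n\in W}|\bar c_n-m(n)|/n\to0$, then
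$$\Lambda_d(z)=\int_a^b\big(m(t)-M(t)\big)\frac{dt}t+o(1).$$

*Proof.* The function $G=m-M$ satisfies $|G|\le1$ and $|G|\lesssim D$, and has total variation at most $2$. For $n\ge a$, consider the difference between $G(n)/n$ and $\int_n^{n+1}G\,dt/t$. It is $O(D(n)/n)=O(D(a))$. It is also at most $n^{-2}$ plus $n^{-1}$ times the variation of $G$ on $[n,n+1]$.

Use the first bound for $n\le N$ and the second for $n>N$. The total error is $O(ND(a)+1/N)$, and the integral over $[b,b+1]$ is $O(D(b))$. Let $d\to\infty$ and then $N\to\infty$. ∎

### B.2 A comparison inequality

Put
$$\eta_n=n\,\mathbb EC_{n-1}^4,\qquad\Gamma=\sum_{n\in W}\frac{\eta_n}n .$$
By Cauchy–Schwarz and (A.4),
$$\sum_{n\in W}\frac{\sqrt{D(n)\eta_n}}n\le\sqrt\Gamma . \tag{B.2}$$
This bound does not depend on the length of the window.

**Lemma B.2.** Let $\zeta$ be a measurable function with values in $[0,1]$. Set
$$B=n\,\mathbb E\frac{\phi(x)\otimes\phi(x)}{z+\zeta(x)},\qquad Q=(I+B)^{-1},\qquad q(x,x')=\langle\phi(x),Q\phi(x')\rangle .$$
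Then
$$n\mathbb E[q^2\mid x']\le\frac{z+1}4,\qquad n\mathbb E[C_{n-1}^2\mid x']\le\frac{(z+1)^2}{4z},\qquad n\mathbb Eq^2\lesssim D(n), \tag{B.3}$$
and
$$\mathbb E\big|\mathbb E[c_n(x)\mid x]-q(x,x)\big|\le\frac n{z^2}\,\mathbb E\big[|q\,C_{n-1}|\,|c_{n-1}(x')-\zeta(x')|\big]+O\big(\sqrt{D(n)\eta_n}\big). \tag{B.4}$$

*Proof.* The first bound in (B.3) follows from $nT\preceq(z+1)B$ and $QBQ\preceq I/4$. The second follows from (A.1), exchangeability and
$$\|w(x')\|^2=\langle\phi(x'),S_n(S_n+z)^{-2}\phi(x')\rangle\le\frac1{4z}.$$
The third follows from $Q\preceq(I+nT/(z+1))^{-1}$ and (A.4).

For (B.4), start from the resolvent identity $R_n-Q=Q(B-S_n/z)R_n$. By (A.1) and exchangeability,
$$\mathbb E[c_n(x)\mid x]-q(x,x)=n\,\mathbb E\Big[q(x,x')\Big(\frac{C_n(x,x')}{z+\zeta(x')}-\frac{C_{n-1}(x,x')}{z+c_{n-1}(x')}\Big)\Bigm|x\Big].$$
Replacing $C_n$ by $C_{n-1}$ gives the main term of (B.4). By (A.1) and Cauchy–Schwarz, $n\mathbb E(C_n-C_{n-1})^2\le\eta_n/z^2$. The replacement therefore costs $O\big((n\mathbb Eq^2)^{1/2}\eta_n^{1/2}\big)$. ∎

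We will use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$-th of them, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

## Appendix C. Concentrated features

We prove Theorem 1. Fix $z\ge1$.

**Step 1: the path $n\mapsto c_n(x)$ concentrates.** Removing the $i$-th sample increases $\operatorname{Tr}(TR_n)$ by at most $(z+1)z^{-2}\langle\phi_i,R_nTR_n\phi_i\rangle$. Since $R_nS_nR_n\preceq zR_n$,
$$\sum_i\langle\phi_i,R_nTR_n\phi_i\rangle^2\le\|T^{1/2}R_nS_nR_nT^{1/2}\|_{\rm HS}^2\le z^2\|T^{1/2}R_nT^{1/2}\|_{\rm HS}^2 .$$
By Efron–Stein and (A.6), $\operatorname{Var}\operatorname{Tr}(TR_n)\lesssim\mathbb EC_n^2\lesssim D(a)$ for all $n\ge a-1$.

Given the sample, $c_n(x)$ has mean $\operatorname{Tr}(TR_n)$, and Assumption 2 bounds its variance. Hence
$$v:=\sup_{n\ge a-1}\operatorname{Var}c_n(x)\to0 .$$

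Let $Z=\max_{a-1\le n\le b}|c_n(x)-\bar c_n|$. Split these indices into at most $1+1/\epsilon$ intervals on which $\bar c_n$ varies by at most $\epsilon$. Both $c_n(x)$ and $\bar c_n$ are monotone in $n$. On each interval, the deviation is therefore at most $\epsilon$ plus the larger of the deviations at its endpoints. Thus $\mathbb EZ\le\epsilon+2(1+1/\epsilon)\sqrt v$, and $\mathbb EZ\to0$.

Put $Z'=Z+\max_{n\in W}(\bar c_{n-1}-\bar c_n)\le2$. The maximum is $O(D(a))$ by (A.1) and (A.6), so $\mathbb EZ'\to0$. For $n\in W$, (A.3) gives $C_{n-1}(x,x_n)^2\le2(z+1)Z'$. Applying (A.3) again to the sums, we obtain
$$\Gamma\lesssim\mathbb EZ'\to0,\qquad\Gamma':=\sum_{n\in W}\mathbb E\big[C_{n-1}(x,x_n)^2(c_{n-1}(x)-\bar c_n)^2\big]\lesssim\mathbb EZ'^2\to0 .$$

**Step 2: the scalar equation.** Apply Lemma B.2 with the constant function $\zeta=\bar c_n$, for which $\mathbb Eq(x,x)=M(n/(z+\bar c_n))$. Cauchy–Schwarz, (B.2) and (B.3) give
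$$\sum_{n\in W}\frac1n\Big|\bar c_n-M\Big(\frac n{z+\bar c_n}\Big)\Big|\lesssim\sqrt{\Gamma'}+\sqrt\Gamma\to0 .$$
The map $c\mapsto M(t/(z+c))$ sends $[0,1]$ into itself and has derivative $D(t/(z+c))/(z+c)\in[0,1/4]$. Its fixed point $m(t)$ therefore satisfies all the hypotheses of Lemma B.1.

**Step 3: integration.** Substitute $t=y(z+M(y))$. This is a smooth increasing bijection of $(0,\infty)$, and $m(t)=M(y)$. Let $y_a$ and $y_b$ correspond to $a$ and $b$. Then
$$\int_a^b(m-M)\frac{dt}t=\int_{y_a}^aM\frac{dy}y-\int_{y_b}^bM\frac{dy}y+\int_{y_a}^{y_b}M\,d\log(z+M).$$
By (A.4), $M=\ell_0+o(1)$ on $[y_a,a]$, and $a/y_a\to z+\ell_0$. The same holds at $b$ with $\ell_1$. Hence
$$\Lambda_d(z)\to\ell_0\log(z+\ell_0)-\ell_1\log(z+\ell_1)-\int_{\ell_1}^{\ell_0}\frac{c\,dc}{z+c}=\int_{\ell_1}^{\ell_0}\log(z+c)\,dc .$$
By (B.1), every limit point satisfies $\mathcal S_\Omega(z)=\int_{\ell_1}^{\ell_0}\log\frac{z+c}{2+c}\,dc$ for $z\ge1$. This is the transform of the measure with density
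$$\int_{\ell_1}^{\ell_0}\mathbf 1\{u>c\}\,dc=\min(u,\ell_0)-\min(u,\ell_1).\qquad∎$$

## Appendix D. Nearly orthogonal features

### D.1 No sample dominates

**Lemma D.1.** Under Assumption 3, $\Gamma\to0$ for every fixed $z>0$.

*Proof.* Suppose first that $k^{\rm low}=0$. Fix $\epsilon,\delta>0$, and let
$$p(x)=\mathbb P\big(|k(x,x')|>\epsilon^2/2\bigm|x\big),\qquad\mathcal G=\{x:bp(x)\le\delta\}.$$
Assumption 3 gives $\mathbb E(1-p(x))^b\to1$, so $p_X(\mathcal G)\to1$.

For a vector $v$ with $\|v\|\le1$, let $E=\{x\in\mathcal G:\langle v,\phi(x)\rangle>\epsilon\}$ and $\pi=p_X(E)$. Then
$$\epsilon^2\pi^2\le\|\mathbb E[\phi(x)\mathbf 1_E(x)]\|^2=\mathbb E[k(x,x')\mathbf 1_E(x)\mathbf 1_E(x')]\le\frac{\epsilon^2\pi^2}2+\frac{\pi\delta}b .$$
Hence $\pi\le2\delta/(\epsilon^2b)$. Applying this conditionally with $v=\pm R_{n-1}\phi(x_n)$ gives
$$\mathbb P\big(x\in\mathcal G,\ |C_{n-1}(x,x_n)|>\epsilon\big)\le\frac{4\delta}{\epsilon^2b}.$$
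The terms with $|C_{n-1}(x,x_n)|\le\epsilon$ or $x\notin\mathcal G$ are controlled by (A.3). Altogether,
$$\Gamma\le\frac{4\delta}{\epsilon^2}+(z+1)\big(\epsilon^2+p_X(\mathcal G^c)\big).$$
Let $d\to\infty$, then $\delta\to0$, then $\epsilon\to0$.

Now let $k^{\rm low}$ have rank $r$. Let $K$ be the Gram matrix of $x_0=x,x_1,\dots,x_n$, and put $G=z(z+K)^{-1}$. The Schur complement formula gives
$$G_{0n}=-\frac{z\,C_{n-1}(x,x_n)}{s_{n-1}(x)s_{n-1}(x_n)-C_{n-1}(x,x_n)^2}.$$
The denominator lies in $[z^2,(z+1)^2]$, so $|G_{0n}|\asymp|C_{n-1}(x,x_n)|$.

Define $G^{\rm high}$ in the same way from $k^{\rm high}$. The matrix $G-G^{\rm high}$ has rank at most $r$ and norm at most $1$. By exchangeability,
$$\mathbb E(G_{0n}-G_{0n}^{\rm high})^4\le\mathbb E(G_{0n}-G^{\rm high}_{0n})^2\le\frac r{n(n+1)} .$$
Summing over $n\in W$ gives $\Gamma\lesssim\Gamma^{\rm high}+r/a\to0$. ∎

### D.2 A holomorphic fixed point

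We use the theorem of Earle and Hamilton (1970). Let $U$ be a nonempty bounded connected open subset of a complex Banach space. If $\Psi:U\to U$ is holomorphic and $\Psi(U)$ is at positive distance from the complement of $U$, then $\Psi$ has a unique fixed point, and every orbit converges to it.

**Lemma D.2.** For $y>0$ and complex $|\epsilon|<1$, the equation
$$\chi(x)=\Big\langle\phi(x),\Big(I+y\,\mathbb E_{x'}\frac{\phi(x')\otimes\phi(x')}{1+\epsilon\chi(x')}\Big)^{-1}\phi(x)\Big\rangle \tag{D.1}$$
has a unique measurable solution $\chi_{\epsilon,y}$ with $|\chi|\le1$. It is holomorphic in $\epsilon$ and measurable in $y$, and
$$|\mathbb E\chi_{\epsilon,y}(x)-M(y)|\le\frac{2|\epsilon|}{1-|\epsilon|}\,D(y). \tag{D.2}$$
For $\epsilon\in(0,1)$, it takes values in $[0,1]$ and is non-increasing in $y$.

*Proof.* Let $\Psi(\chi)$ be the right side of (D.1). Work in the space of bounded measurable complex functions with the supremum norm. Let $U$ be the open ball centered at zero with a radius strictly between $1$ and $1/|\epsilon|$.

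For $\chi\in U$, the function $\psi=1/(1+\epsilon\chi)$ satisfies $\operatorname{Re}\psi\ge1/2$. The operator $I+y\mathbb E[\psi\,\phi\otimes\phi]$ therefore has real part at least $I+yT/2$. It is invertible, and its inverse $Q$ has norm at most $1$. So $\Psi$ is holomorphic and maps $U$ into the closed unit ball, and the Earle–Hamilton theorem applies.

The iterates started from $\chi=0$ are bounded by $1$, holomorphic in $\epsilon$ and continuous in $y$. Their limit is measurable in $y$, and it is holomorphic in $\epsilon$ by Vitali's theorem. For $\epsilon\in(0,1)$, the map $\Psi$ preserves functions with values in $[0,1]$, is increasing in $\chi$ and is decreasing in $y$. This gives the last claim.

For (D.2), put $H=I+yT$, $q_0=\langle\phi(x),H^{-1}\phi(x')\rangle$ and $q=\langle\phi(x'),Q\phi(x)\rangle$. The resolvent identity gives
$$\mathbb E\chi-M(y)=\operatorname{Tr}T(Q-H^{-1})=y\,\mathbb E[(1-\psi(x'))\,q_0\,q].$$
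Here $|1-\psi|\le|\epsilon|/(1-|\epsilon|)$ and $y\mathbb Eq_0^2=D(y)$. Since $\operatorname{Re}Q^{-1}\succeq H/2$, we have $\|H^{1/2}QH^{1/2}\|\le2$. Hölder's inequality for Schatten norms then gives
$$y\,\mathbb E|q|^2=y\|T^{1/2}QT^{1/2}\|_{\rm HS}^2\le4y\operatorname{Tr}(T^2H^{-2})=4D(y).$$
Cauchy–Schwarz completes the proof. ∎

### D.3 Proof of Theorem 2

**Step 1: comparison.** Fix $z>1$ and apply Lemma B.2 with $\zeta=\chi_{1/z,\,n/z}$. By (D.1), $q(x,x)=\zeta(x)$. Put $e(x)=\mathbb E[c_n(x)\mid x]-\zeta(x)$, and write
$$c_{n-1}(x')-\zeta(x')=e(x')+Y,\qquad Y=c_{n-1}(x')-\mathbb E[c_n(x')\mid x'].$$
By (A.1) and Efron–Stein applied conditionally on $x'$, we have $\mathbb EY^2\lesssim\eta_n$.

Insert this decomposition in (B.4). Conditioning on $x'$ and using (B.3), the contribution of $e$ is at most
$$\frac{(z+1)^{3/2}}{4z^{5/2}}\,\mathbb E|e|\le\frac1{\sqrt2}\,\mathbb E|e| .$$
Since $Y$ does not depend on $x$, its contribution is at most
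$$(n\mathbb EC_{n-1}^2)^{1/2}\big(n\mathbb E[q^2Y^2]\big)^{1/2}\lesssim\sqrt{D(n)\eta_n}.$$
Thus $\mathbb E|e|\lesssim\sqrt{D(n)\eta_n}$.

Let $m(t)=\mathbb E\chi_{1/z,\,t/z}(x)$. It is non-increasing, and it lies between $M(t/z)$ and $M(t/(z+1))$ because $0\le\chi\le1$. By (B.2) and Lemma D.1, Lemma B.1 applies and gives
$$\Lambda_d(z)=\int_a^b\big(\mathbb E\chi_{1/z,\,t/z}-M(t)\big)\frac{dt}t+o(1). \tag{D.3}$$

**Step 2: the logarithm.** Define
$$\Theta_d(\epsilon)=\int_a^b\big(\mathbb E\chi_{\epsilon,y}-M(y)\big)\frac{dy}y .$$
These functions are holomorphic on the unit disc. By (D.2) and $\int_0^\infty D\,dy/y\le1$, they are bounded by $2|\epsilon|/(1-|\epsilon|)$. By Montel's theorem, we may assume that they converge to a holomorphic function $\Theta$ along our subsequence. It is real on $(0,1)$, hence on $(-1,1)$.

Add and subtract $M(t/z)$ in (D.3). With $y=t/z$, the first part is the integral defining $\Theta_d(1/z)$, taken over $[a/z,b/z]$. Moving the endpoints to $a$ and $b$ costs $O(D(a)+D(b))$. The second part is
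$$\int_a^b\big(M(t/z)-M(t)\big)\frac{dt}t=\int_{a/z}^aM\frac{dy}y-\int_{b/z}^bM\frac{dy}y\to(\ell_0-\ell_1)\log z .$$
By (B.1), for real $z>1$,
$$\mathcal S_\Omega(z)=(\ell_0-\ell_1)\log(z/2)+\Theta(1/z)-\Theta(1/2).$$

**Step 3: inversion.** By analytic continuation, this identity holds for all $|z|>1$ off the negative axis. Therefore
$$\operatorname{Im}\mathcal S_\Omega(-u+i\delta)\to\pi(\ell_0-\ell_1)\qquad\text{as }\delta\downarrow0,$$
locally uniformly in $u>1$. Stieltjes inversion gives $\Omega(du)=(\ell_0-\ell_1)\,du$ on $(1,\infty)$.

If $k(x,x)=1$ and the window is complete, then $\ell_0-\ell_1=1$. As $z\to\infty$,
$$\int\frac{\Omega(du)}{(u+z)^2}=\frac1z-\frac{1-\Omega([0,1])}{z^2}+O(z^{-3}).$$
The bounds $\sum_j(j+z)^{-2}$ and $(L+\sinh L)/2$ of Theorem 3a), whose proof does not use Theorem 2, both equal $z^{-1}-\frac12z^{-2}+O(z^{-3})$. Hence $\Omega([0,1])=1/2$. ∎

## Appendix E. Extremal areas

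We prove Theorem 3, with $z=\lambda$. The bound $\mathsf A\le1/\lambda$ is in Proposition 1. By (A.5), $c_n(x)$ decreases from $1$ to $0$ almost surely.

### E.1 The lower bound for arbitrary data

For $c>0$, define
$$\Phi(c)=\sum_{j\ge1}\frac1{(j+\lambda/c)^2}=\int_0^\infty\frac{u\,e^{-\lambda u/c}}{e^u-1}\,du ,$$
and set $\Phi(0)=0$. With the decreasing function $\mathsf b(u)=u/(e^u-1)$, a change of variables gives
$$\Phi'(c)=\frac1\lambda\int_0^\infty v\,\mathsf b(cv/\lambda)\,e^{-v}dv .$$
So $\Phi$ is concave. We claim that, for $c,c'\ge0$ and $0\le C^2\le cc'$,
$$\Phi(c)-\Phi\Big(c-\frac{C^2}{\lambda+c'}\Big)+\Phi(c')-\Phi\Big(c'-\frac{C^2}{\lambda+c}\Big)\le\frac{C^2}{(\lambda+c)^2}+\frac{C^2}{(\lambda+c')^2}. \tag{E.1}$$

The left side is convex in $C^2$ and vanishes at zero, so it suffices to take $C^2=cc'>0$. By symmetry, assume $\theta=c'/c\ge1$, and put $p=\lambda/c$. The two updates send $\lambda/c$ to $p+\theta$ and $\lambda/c'$ to $(p+1)/\theta$.

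Let $\varrho(u)=(1-e^{-\theta u})/(1-e^{-u})$, which is at most $\theta$. The first difference in (E.1), minus $cc'/(\lambda+c)^2$, equals
$$\int_0^\infty ue^{-pu}e^{-u}(\varrho-\theta)\,du .$$
After rescaling $u$ by $\theta$, the second difference minus $cc'/(\lambda+c')^2$ equals
$$\int_0^\infty ue^{-pu}\,\theta e^{-\theta u}\,\frac{\theta-\varrho}\varrho\,du .$$
Their sum is
$$\int_0^\infty e^{-pu}(\theta-\varrho)(1-e^{-u})\big[\mathsf b(\theta u)-\mathsf b(u)\big]du\le0 .$$
This proves (E.1).

Apply it with $c=c_{n-1}(x)$, $c'=c_{n-1}(x')$ and $C=C_{n-1}(x,x')$. By (A.1), (A.2) and symmetry,
$$\mathbb E\Phi(c_{n-1}(x))-\mathbb E\Phi(c_n(x))\le\frac{\mathsf V_n(F_\lambda)}n .$$
Summing gives $\mathsf A\ge\Phi(1)$. Equality holds for $k\equiv1$, where $\mathsf V_n=n/(n+\lambda)^2$.

### E.2 The remaining bounds

Condition on the first $n-1$ samples, and set
$$r(x,x')=\frac{C_{n-1}(x,x')^2}{s_{n-1}(x)s_{n-1}(x')},\qquad\tau_n(x)=\log\frac{s_n(x)}\lambda-\frac L2 .$$
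Write $\tau=\tau_{n-1}(x)$ and $\tau'=\tau_{n-1}(x')$. Symmetrizing (A.2) gives
$$\frac{\mathsf V_n(F_\lambda)}n=\mathbb E[r\cosh(\tau-\tau')].$$
By the Schur product theorem, $r$ is a positive semidefinite kernel. Hence $\mathbb E[r\sinh\tau\sinh\tau']\ge0$. Expanding the hyperbolic cosine and using $r\ge0$, we obtain
$$\mathbb Er\le\frac{\mathsf V_n(F_\lambda)}n\le\mathbb E[r\cosh\tau\cosh\tau']\le\mathbb E[r\cosh^2\tau]. \tag{E.2}$$

Let $r_n=r(x,x_n)$, so that $r_n\le(1+\lambda)^{-2}<1$. By (A.1),
$$\delta_n:=\tau_{n-1}(x)-\tau_n(x)=-\log(1-r_n).$$
The path $\tau_n(x)$ runs from $L/2$ down to $-L/2$. Therefore, almost surely,
$$\sum_n\delta_n=L,\qquad\sum_n\int_{\tau_n(x)}^{\tau_{n-1}(x)}\cosh^2v\,dv=\frac{L+\sinh L}2. \tag{E.3}$$

If $\lambda\ge1/2$, then $\tanh(L/2)=1/(2\lambda+1)\le1/2$, so $\log\cosh^2$ is $1$-Lipschitz on $[-L/2,L/2]$. The $n$-th integral in (E.3) is then at least
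$$\cosh^2\tau\int_0^{\delta_n}e^{-v}dv=r_n\cosh^2\tau .$$
Together with (E.2), this completes part a).

For any $\lambda>0$, we have $\delta_n=r_n+O(r_n^2)$, and the $n$-th integral equals $r_n\cosh^2\tau+O(r_n^2)$. Under the hypotheses of part b),
$$\sum_{n\ge1}\mathbb Er_n^2\lesssim\Gamma+M(b)\to0$$
by Lemma D.1, (A.4) and (A.6). Part b) now follows from (E.2) and (E.3).

By Corollary 1 and Remark 1, the lower bound $L$ is attained by the linear kernel with uniform data on the sphere.

### E.3 Optimality of the upper bound

The construction makes inputs with opposite values of $\tau$ share features. Fix integers $K$ and $J>2K$. Define levels $1=v_0>\dots>v_{2K}=0$ by
$$\lambda+v_i=(1+\lambda)e^{-iL/(2K)},$$
and put $\Delta_i=v_{i-1}-v_i$ and $i^*=2K+1-i$.

The feature space is an orthogonal sum of blocks indexed by pairs $(p,i)$, with $2\le p\le J+2K$ and $1\le i\le K$. Block $(p,i)$ has dimension $d^p$. An input has a uniformly random type $j\in\{1,\dots,J\}$. For each step $i\in\{1,\dots,2K\}$, its component in block $(j+i,\min(i,i^*))$ is $\sqrt{\Delta_i}$ times an independent uniform unit vector. All its other components are zero, and unused blocks are discarded.

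Then $k(x,x)=1$ and $\operatorname{Tr}T^2\to0$. For $b=d^{J+2K+1}$, the rank is $o(b)$, so $M(b)\to0$. Concentration on spheres and a union bound give Assumption 3 with $k^{\rm low}=0$.

Fix $z>1$. The iterates of (D.1) depend only on the type, so the same is true of $\chi=\chi_{1/z,\,t/z}$. The inverse in (D.1) therefore acts on a block $B$ of dimension $d^p$ as the scalar
$$\gamma_B=\Big(1+\frac t{d^p}\,\mathbb E\frac{\|\phi_B(x)\|^2}{z+\chi(x)}\Big)^{-1}.$$

Take $t=yd^p$ with $y$ fixed. The scalars of lower-dimensional blocks tend to $0$, and those of higher-dimensional blocks tend to $1$. Hence $\gamma_B$ tends to the solution $\gamma$ of
$$y=\frac{1-\gamma}{\gamma\,P_B(z,\gamma)},\qquad P_B(z,\gamma)=\frac1J\sum_i\frac{\Delta_i}{z+v_i+\Delta_i\gamma}.$$
The sum runs over the one or two steps at which $B$ is used. The solution is unique, because $\gamma P_B(z,\gamma)$ is increasing.

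Put $\pi_B=\mathbb E\|\phi_B(x)\|^2$. Block $B$ contributes $\pi_B[\gamma_B-(1+y\pi_B)^{-1}]$ to the integrand of (D.3). This is dominated by a constant multiple of $\min(y,1/y)$. Passing to the limit and integrating over levels of $\gamma$ gives
$$\Lambda_d(z)\to\sum_B\pi_B\int_0^1\log\frac{\pi_B}{P_B(z,\gamma)}\,d\gamma .$$
The right side is analytic for $z>0$. By (B.1), the limiting area $\mathcal S'_\Omega(\lambda)$ is its derivative at $\lambda$:
$$\lim_d\mathsf A=\sum_B\pi_B\int_0^1\frac{\sum_i\Delta_i/s_i^2}{\sum_i\Delta_i/s_i}\,d\gamma,\qquad s_i=\lambda+v_i+\Delta_i\gamma .$$

We have $\Delta_i/s_i=\frac L{2K}(1+O(1/K))$. A block used at both steps $i$ and $i^*$ therefore contributes
$$\frac1J\cdot\frac L{2K}\Big(1+\cosh\frac{(i^*-i)L}{2K}\Big)\big(1+O(1/K)\big).$$
For each $i\le K$ there are at least $J-2K$ such blocks, and the other blocks contribute nonnegative amounts. Letting $J\to\infty$ and then $K\to\infty$, these contributions sum to
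$$\frac12\int_0^L(1+\cosh v)\,dv=\frac{L+\sinh L}2 .$$
This proves part c). ∎

## Appendix F. Power-law data

We prove Theorem 4 by checking the assumptions of Theorem 1 for a truncated kernel. Constants here may depend on $h$, $g$ and $\kappa_1$.

Take $\Sigma$ diagonal. For a multi-index $\beta$ of degree $m$, the features are $\phi_\beta(x)=\sqrt{h_mm!/\beta!}\,x^\beta$. We have $\operatorname{Tr}\Sigma=1$ and $\sigma_1\le1/\log d$. All moments of $\|x\|$ are bounded uniformly in $d$, and $\operatorname{Var}\|x\|^2\le2\sigma_1\to0$.

**Truncation.** Chernoff's bound with parameter $1/(4\sigma_1)$ gives, for $N>2$,
$$\mathbb P(\|x\|^2>N)\le e^{-(N-2)/(4\sigma_1)}\le d^{-(N-2)/4}.$$
Replace $\phi$ by $\tilde\phi=\phi\,\mathbf 1\{\|x\|^2\le N\}$, whose kernel is bounded by $h(N)$. For bounded $g$, the variable $k_n(x)^\top g(K_n)k_n(x)$ has $L^2$ norm $O(n)$ for either kernel. By Cauchy–Schwarz, truncation changes $\int g\,d\Omega_W$ by $O(b^{3/2}d^{-(N-2)/8})$. This tends to zero for a large enough fixed $N$.

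**Concentration.** The Gaussian Poincaré inequality states that $\operatorname{Var}f(x)\le\sigma_1\mathbb E\|\nabla f(x)\|^2$ (Boucheron et al., 2013, Theorem 3.20). Both $\|\phi(x)\|$ and the operator norm of the derivative of $\phi$ are bounded by fixed polynomials in $\|x\|$. Hence $\operatorname{Var}\langle\phi,A\phi\rangle\lesssim\sigma_1$ for all $0\preceq A\preceq I$. Truncation changes this quadratic form by $o(1)$ in $L^2$, uniformly in $A$. So $\tilde\phi$ satisfies Assumption 2.

**The window.** We compare with Hermite features, as do Wortsman and Loureiro (2025) and Rizzi et al. (2026). Let $H_\beta$ be the orthonormal Hermite polynomials, and put
$$\phi_\beta^\circ(x)=\sqrt{h_mm!\,\sigma^\beta}\,H_\beta(\Sigma^{-1/2}x).$$
The covariance of $\phi^\circ$ has eigenvalues $h_mm!\,\sigma^\beta$. The difference $\phi_\beta-\phi^\circ_\beta$ has degree less than $m$, so it is orthogonal to $\phi_\beta^\circ$. It follows that
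$$1=\sum_{|\beta|=m}\frac{m!}{\beta!}\sigma^\beta\le\sum_{|\beta|=m}m!\,\sigma^\beta\le\mathbb E\|x\|^{2m}\to1, \tag{F.1}$$
and
$$\mathbb E\|\phi-\phi^\circ\|^2=\sum_mh_m\Big(\mathbb E\|x\|^{2m}-\sum_{|\beta|=m}m!\,\sigma^\beta\Big)\to0 .$$
The covariances of $\tilde\phi$ and $\phi^\circ$ therefore differ by $o(1)$ in trace norm. By Lidskii's inequality, their ordered eigenvalues differ by $o(1)$ in $\ell^1$.

The map $\mu\mapsto\mu/(1+t\mu)$ is $1$-Lipschitz. Using (F.1) once more, the function $M$ of the truncated kernel satisfies
$$M(t)=\sum_mh_m\,\mathbb E\frac1{1+t\,h_mm!\,\sigma_{J_1}\cdots\sigma_{J_m}}+o(1)$$
uniformly in $t$, where the $J_i$ are independent and $\mathbb P(J_i=j)=\sigma_j$.

If $\alpha<1$, then $\log J_1/\log d\to1$ in probability, and $\sum_{i\le d}i^{-\alpha}=d^{1-\alpha+o(1)}$. If $\alpha=1$, then $\log J_1/\log d$ converges to a uniform variable, and that sum is $d^{o(1)}$. In both cases $-\log\sigma_{J_1}/\log d$ converges in law to $\xi_1$.

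Thus $M(t)\to\ell(\kappa)$ whenever $\log t/\log d\to\kappa$ and $\kappa>0$ is a continuity point of $\ell$. By (A.4), $D(t)\le2(M(t)-M(2t))\to0$ along the same sequences. Assumption 1 therefore holds with $\ell_0=\ell(\kappa_0)$ and $\ell_1=\ell(\kappa_1)$. Theorem 1, applied after rescaling the truncated kernel, completes the proof. ∎
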